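\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MER}{\mathrm{MER}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Rate-Distortion Characterization of Bayesian Learning Curves\\ at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum Excess Risk (MER) is what a Bayesian learner loses by seeing $n$ samples instead of the parameter. Rate-distortion theory gives a lower bound on it, which has the right order for smooth finite-dimensional models as $n\to\infty$. We prove that, for every prior, the whole learning curve is a rate-distortion curve up to a bounded rescaling of the sample size. Let $D(\lambda)$ be the optimal distortion at slope $\lambda$ when the reproduction must be distributed according to the prior. For classification with quadratic loss and label probabilities at least $a$, we show that
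\[
D(4n/a^2)\le \MER^n\le D(an/64)\qquad\text{for all } n.
\]
There is no multiplicative or additive error in the risk, and no assumption on dimension or smoothness. Consequently, the sample complexity at every accuracy is the slope of the rate-distortion function, up to constants depending only on $a$. The main step is the inequality $\mmse(8\lambda)\le D(\lambda)\le\mmse(\lambda)$ for the Gaussian channel with an arbitrary square-integrable input in a Hilbert space. We also obtain an additive approximation of MER for every bounded loss, a formula for the minimax risk of an arbitrary class, and a two-sided justification of the annealed approximation from statistical mechanics.
\end{abstract}

\section{Introduction}

A basic task of learning theory is to predict, from the description of a problem, how many samples are needed to reach a given accuracy. In Bayesian learning the description consists of a prior $P_W$ and a model $P_Z^W$. The best accuracy available from a training set $Z^n$ is the Minimum Excess Risk (MER) of \citet{xu}, and the sequence $n\mapsto\MER^n$ is the learning curve.

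\citet{hafez21} proposed to read this curve off a rate-distortion function. A learned hypothesis carries at most $I(W;Z^n)$ nats about $W$, so its excess risk is at least the optimal distortion at that rate. They showed that this bound gives the correct order $p/n$ in smooth $p$-dimensional models. They asked how efficient sampling is in comparison with optimal encoding, and they pointed to nonparametric problems and to the regime $p\gg n$ as cases needing further study.

In these cases a learning curve need not resemble $p/n$. It can have long plateaus and sudden drops, and most of the risk can be unlearnable at the sample sizes of interest. Knowing the risk up to a constant factor then says little about the sample complexity, since lowering the risk by one percent may take arbitrarily many more samples. What is needed is a comparison that puts all of its slack in the sample size.

We prove such a comparison. Let $h_w$ be the Bayes predictor for the parameter $w$, and consider
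\begin{equation}\label{eq:R}
R(\varepsilon)=\inf\Big\{I(W;W'):\ W\sim P_W,\ W'\sim P_W,\ \tfrac12\E\|h_W-h_{W'}\|^2\le\varepsilon\Big\}.
\end{equation}
This function depends only on the prior and on the distances between pairs of predictors. For noisy classification with quadratic loss, Theorem~\ref{thm:main} implies that the least $n$ with $\MER^n\le\varepsilon$ satisfies
\[
n(\varepsilon)\asymp 1+|R'(\varepsilon)|\qquad\text{for every prior and every } 0<\varepsilon<\MER^0,
\]
with constants that depend only on the noise level.

\subsection{An Appetizer for the Slope View}

The argument of \citet{hafez21} treats the training set as a \emph{budget} of nats. But a learner cannot choose how to spend this budget. On a plateau, each sample brings information while the predictions barely improve.

We treat the sample size as a \emph{price}. Roughly, samples reveal a feature of $W$ at a speed proportional to its effect on the labels. A feature that takes $\Delta R$ nats to describe and lowers the risk by $\Delta\varepsilon$ should therefore be learned when $n\,\Delta\varepsilon$ reaches $\Delta R$. The features that pass this test are those retained by an encoder minimizing $\text{rate}+n\cdot\text{distortion}$.

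To make this exact we require the reproduction $W'$ to have the same law as $W$, as a posterior sample does. The optimal pair $(W,W')$ then has a useful property: its two members are independent given a noisy version of their midpoint. This gives the lower bound on MER quickly. The upper bound is the harder direction. We show that the decoder of the noisy midpoint, once smoothed, works at least as well on real observations.

\subsection{Outline of the Paper}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:gauss} compares the training set with a Gaussian channel. Section~\ref{sec:rd} contains the main results, and Section~\ref{sec:app} gives their consequences and limits. Section~\ref{sec:conclusion} lists open questions. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

Upper bounds on MER in terms of conditional mutual information are due to \citet{xu}. Rate-distortion lower bounds on Bayes risks appear in \citet{nokleby} and \citet{hafez21}, and \citet{hafez23} connect MER to the minimax setting.

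For the accumulated logarithmic loss $I(W;Z^n)$, two-sided bounds are known for general priors. \citet{ho} use the Laplace transform of the distance between two draws from the prior, and \citet{jeon} use the rate-distortion function. Differencing such bounds gives information on the risk at a single sample size, at the cost of constant factors in the risk. Metric entropy characterizations of minimax rates also lose such factors \citep{birge,yang}. Removing them is the contribution of this paper.

Plateaus and phase transitions were a central subject of the statistical mechanics of learning, where they were often computed in the annealed approximation \citep{sst}. \citet{hkst} derived rigorous upper bounds of a similar form. We show that, with label noise, the annealed curve bounds the true one from both sides for all homogeneous priors.

Problem \eqref{eq:R} is studied as rate-distortion with an output constraint \citep{saldi} or with perfect perception \citep{blau}, and as entropic optimal transport \citep{nutz,zou}. The noisy midpoint is the position at time $1/2$ of the associated Schr\"odinger bridge \citep{leonard}. \citet{liu25,liu26} relates integrals of rate-distortion functions to Gaussian processes. \citet{zadik} compares such an integral with the area under the MMSE curve to prove the majorizing measure theorem, and this is the closest work on the Gaussian channel. Those two-sided comparisons are integrated over the noise level and hold up to constant factors. Ours holds at each noise level.

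Our estimator is a smoothed exponential weights estimator, of the kind analyzed by \citet{leung} and \citet{dalalyan}. Its analysis rests on a Gaussian convexity property discovered by \citet{chen}. The passage from samples to Gaussian noise adapts the tensorization argument for less noisy channels \citep{korner,pw}. Unlike asymptotic equivalence \citep{brown,nussbaum}, it needs no smoothness, and it costs a constant factor in $n$.

\section{Notation and Preliminaries}\label{sec:notation}

All spaces are standard Borel, and information is measured in nats. Given $W\sim P_W$, the training samples $Z_i=(X_i,Y_i)$ and the test sample $(X,Y)$ are i.i.d., and $X\sim P_X$ is independent of $W$. We write $R_\ell(Y|U)$ for the Bayes risk of predicting $Y$ from $U$ under a loss $\ell$, so that
\[
\MER^n_\ell=R_\ell(Y|Z^n,X)-R_\ell(Y|W,X).
\]

Labels lie in the unit ball of $\R^k$. We call the model \emph{$a$-noisy}, for $a>0$, if the labels are the $k\ge2$ standard basis vectors and each has conditional probability at least $a$ given any $(x,w)$. In particular $a\le1/2$.

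When the subscript $\ell$ is omitted, the loss is $\|y-\hat y\|^2$ with $\hat y\in\R^k$. Put $h_w(x)=\E[Y|X=x,W=w]$ and $\theta=\theta(W)=h_W$. This is a random element of the unit ball of the Hilbert space $H=L^2(P_X;\R^k)$, and
\[
\MER^n=\E\|\theta-\E[\theta|Z^n]\|^2 .
\]

Let $\theta$ be any square-integrable function of $W$ with values in a separable Hilbert space. The Gaussian channel with signal-to-noise ratio $s$ outputs $G_s=\sqrt s\,\theta+\xi$, where $\xi$ has independent $\mathcal N(0,1)$ coordinates in an orthonormal basis. Let $\gamma$ be the law of $\xi$. Given $W$, the output has density $t\mapsto\exp(\sqrt s\langle\theta,t\rangle-s\|\theta\|^2/2)$ with respect to $\gamma$. Independent observations $G_s$ and $G_{s'}$ are together equivalent to $G_{s+s'}$. We write
\[
\mmse(s)=\E\|\theta-\E[\theta|G_s]\|^2 .
\]
This channel also describes the white noise model and regression with fixed design and Gaussian noise.

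\section{MER and the Gaussian Channel}\label{sec:gauss}

One sample lowers the risk by about the squared Hilbert--Schmidt norm of the posterior covariance. A weak Gaussian observation does the same per unit of signal-to-noise ratio. Exchanging the two in small steps gives the following comparison.

\begin{lemma}\label{lem:poisson}
Let $N$ be a Poisson variable with mean $t$, independent of everything else. Then $\E\,\MER^N\le\mmse(t)$. If the model is $a$-noisy, then also $\E\,\MER^N\ge\mmse(t/a)$.
\end{lemma}

Returning to a fixed sample size usually adds an exponentially small error. With noisy labels even this error can be avoided.

\begin{lemma}\label{lem:fixed}
If the model is $a$-noisy, then for every prior and every $n\ge0$,
\[
\mmse(4n/a^2)\le\MER^n\le\mmse(an/8).
\]
\end{lemma}

\section{Rate-Distortion Analysis of the Learning Curve}\label{sec:rd}

\subsection{The Challenge of Finding Matching Bounds}\label{sec:challenge}

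The bound of \citet{hafez21} is $\MER^n\ge D^L(I(W;Z^n))$, where $D^L$ is the ordinary distortion-rate function of $\theta$. It can misjudge the sample complexity by an unbounded factor.

Let $X$ be uniform on $\{0,1\}^p$, let $W$ select one of the $2^p$ parity functions uniformly, and flip each label with a fixed probability $a\in(0,1/2)$. An encoder that reveals $W$ with probability $\delta$ has rate $\delta p\log2$ and distortion $(1-\delta)\MER^0$. One sample carries an amount of information bounded away from zero. So for some $\delta$ of order $1/p$, the bound does not rule out that a single sample reaches $(1-\delta)\MER^0$. We will see in Section~\ref{sec:annealed} that order $p$ samples are needed. A bound that lost a constant factor in the risk would not detect this either.

\subsection{Rate-Distortion Optimization}

Let $\theta$ be square-integrable and put $d(w,w')=\frac12\|\theta(w)-\theta(w')\|^2$. With this normalization, the expected distortion between $W$ and a posterior sample is exactly $\MER^n$. For $\lambda\ge0$ define
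\begin{equation}\label{eq:Phi}
\Phi(\lambda)=\inf\ \big\{I(W;W')+\lambda\,\E\, d(W,W')\big\}\qquad\text{s.t. } W\sim P_W,\ W'\sim P_W .
\end{equation}
We use the following standard fact about entropic optimal transport with an integrable nonnegative cost \citep{csiszar,nutz}. The two potentials can be taken equal because the unique minimizer is symmetric.

\begin{lemma}\label{lem:eot}
Problem \eqref{eq:Phi} has a unique minimizer $\Pi_\lambda$. Its density with respect to $P_W\otimes P_W$ is $\exp(u(w)+u(w')-\lambda d(w,w'))$ for a measurable function $u$. Conversely, a coupling of $P_W$ with itself that has a density of this form equals $\Pi_\lambda$.
\end{lemma}

The curve that we compare with MER is
\[
D(\lambda)=\E_{\Pi_\lambda}\,d(W,W').
\]
Using the minimizer at one slope as a candidate at another gives
\begin{equation}\label{eq:super}
D(\lambda')\le\frac{\Phi(\lambda')-\Phi(\lambda)}{\lambda'-\lambda}\le D(\lambda),\qquad \lambda<\lambda'.
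\end{equation}
Thus $D$ is nonincreasing, and $D(0)=\mmse(0)$. Also, $-\lambda$ is a subgradient of the convex function $R$ at the point $D(\lambda)$. So $D(\lambda)$ is the distortion at which the rate-distortion function has slope $-\lambda$.

\subsection{Lower Bound}

Draw $(W,W')$ from $\Pi_\lambda$ and consider the rescaled noisy midpoint
\begin{equation}\label{eq:T}
T=\sqrt\lambda\,\big(\theta(W)+\theta(W')\big)+\xi .
\end{equation}
It turns out that $W$ and $W'$ are independent given $T$. Hence $T$ says as much about $W$ as the pair $(T,W')$, from which a copy of $G_\lambda$ can be computed.

\begin{theorem}\label{thm:lower}
For every square-integrable function $g$ of $W$ with values in a separable Hilbert space,
\[
\tfrac12\E_{\Pi_\lambda}\|g(W)-g(W')\|^2=\E\|g(W)-\E[g(W)|T]\|^2\le\E\|g(W)-\E[g(W)|G_\lambda]\|^2 .
\]
In particular, $D(\lambda)\le\mmse(\lambda)$.
\end{theorem}

\subsection{Upper Bound}

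A learner cannot generate $T$, because that requires $W'$. It can generate $2\sqrt\lambda\,\theta(W)+\xi$ and use it in place of $T$. In high dimension these two variables may have nearly singular laws, so a direct change of measure is of no use.

However, given $W$, the log-density of the first law with respect to the second is convex, and its gradient is the error of the decoder $\E[\theta|T]$, up to scaling. The next lemma is designed for this situation.

\begin{lemma}\label{lem:convex}
Let $L:\R^p\to\R$ be smooth, convex, Lipschitz and bounded below, and let $Q$ be the probability measure proportional to $e^L\gamma$. Let $\xi_1,\xi_2$ be independent standard Gaussian vectors and $\xi=(\xi_1+\xi_2)/\sqrt2$. Then
\[
\E\big\|\E[\nabla L(\xi)|\xi_1]\big\|^2\le\Var L(\xi)\le2\,\KL(Q\|\gamma)\le\E_Q\|\nabla L\|^2 .
\]
\end{lemma}

The middle inequality follows from the theorem of \citet{chen}, and the last is the logarithmic Sobolev inequality of \citet{gross}. All three are equalities when the gradient of $L$ is constant. That is the situation on a plateau, and it is the reason no factor is lost in the next theorem.

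\begin{theorem}\label{thm:upper}
For every square-integrable $\theta$ in a separable Hilbert space and every $\lambda\ge0$,
\[
\mmse(8\lambda)\le D(\lambda).
\]
\end{theorem}

\subsection{Relation between Lower and Upper Bounds}

For the Gaussian channel, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{equation}\label{eq:sandwich}
\mmse(8\lambda)\le D(\lambda)\le\mmse(\lambda).
\end{equation}
Some rescaling is necessary. If $\theta$ is a uniform sign, then $D(\lambda)=1-\tanh\lambda$, while $\mmse(s)=1-s+o(s)$ as $s\to0$ and $\mmse(s)=e^{-s/2+o(s)}$ as $s\to\infty$. So the factor $1$ on the right cannot be increased, and the factor $8$ cannot be replaced by a number below $4$.

We now return to the training set and state the main result.

\begin{theorem}\label{thm:main}
If the model is $a$-noisy, then for every prior and every $n\ge0$,
\begin{equation}\label{eq:main}
D(4n/a^2)\le\MER^n\le D(an/64).
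\end{equation}
For arbitrary labels in the unit ball, with no assumption on the noise, and for every $\lambda>0$,
\begin{equation}\label{eq:general}
D(\lambda)-\frac{I(W;Z^n)}{\lambda}\le\MER^n\le D(n/16)+e^{-n/6}.
\end{equation}
\end{theorem}

Since \eqref{eq:main} has no error in the risk, it can be inverted at every accuracy.

\begin{corollary}\label{cor:slope}
Let the model be $a$-noisy, let $n(\varepsilon)=\min\{n:\MER^n\le\varepsilon\}$, and let $R'$ be the right derivative of \eqref{eq:R}. For every $\varepsilon>0$,
\[
\frac{a^2}{4}\,|R'(\varepsilon)|\le n(\varepsilon)\le\frac{64}{a}\,|R'(\varepsilon)|+1 .
\]
\end{corollary}

\subsection{General Bounded Losses}

The coupling $\Pi_\lambda$ is defined by the quadratic distortion, but it can be evaluated under any loss. Let
\[
D_\ell(\lambda)=R_\ell(Y|W',X)-R_\ell(Y|W,X),\qquad (W,W')\sim\Pi_\lambda,
\]
be the excess risk of the best prediction from $W'$. Here $W'$ is independent of the test sample given $W$. Wherever $D$ is nearly flat, the predictive distribution given $W'$ is close to the predictive distribution given the data. This controls all bounded losses at once.

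\begin{theorem}\label{thm:loss}
Let the model be $a$-noisy with $k$ labels, and let $\ell$ be any loss with values in $[0,1]$, on any set of predictions. For every prior and every $n\ge1$,
\[
\big|\MER_\ell^n-D_\ell(n)\big|^2\le16k\,\big(D(an/64)-D(8n/a^2)\big).
\]
Consequently,
\[
\sum_{j\ge0}\big|\MER_\ell^{2^j}-D_\ell(2^j)\big|^2\le16k\,\big\lceil\log_2(512/a^3)\big\rceil .
\]
\end{theorem}

Thus the two curves are within $\eta$ of each other at all but $O(k\log(1/a)/\eta^2)$ dyadic sample sizes, however complex the prior is.

\section{Applications}\label{sec:app}

\subsection{The Annealed Approximation}\label{sec:annealed}

Call the prior \emph{homogeneous} if the law of $d(w,W)$ does not depend on $w$. This holds when a group acts transitively on the parameters and preserves both the prior and $d$. One example is a single neuron with any activation, a weight vector uniform on a sphere, and rotation invariant inputs. For a homogeneous prior, Lemma~\ref{lem:eot} holds with constant $u$, so
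\begin{equation}\label{eq:annealed}
D(\lambda)=-\frac{\mathrm d}{\mathrm d\lambda}\log\E\,e^{-\lambda d(W_1,W_2)},\qquad W_1,W_2\ \text{independent draws from }P_W.
\end{equation}

Suppose the label is a binary concept $c_W(X)$ flipped with probability $a\in(0,1/2)$. Then $d=(1-2a)^2\rho$, where $\rho(w,w')=P_X(c_w\ne c_{w'})$. The generalization error of the Gibbs learner, which outputs a posterior sample $\widetilde W$, is $\E\rho(W,\widetilde W)=\MER^n/(1-2a)^2$. For a homogeneous prior, Theorem~\ref{thm:main} and the continuity of \eqref{eq:annealed} therefore give
\[
\E\rho(W,\widetilde W)=\frac{\E\big[\rho(W_1,W_2)\,e^{-\beta\rho(W_1,W_2)}\big]}{\E\,e^{-\beta\rho(W_1,W_2)}}
\qquad\text{for some }\beta\text{ with }\ \frac a{64}\le\frac{\beta}{(1-2a)^2n}\le\frac4{a^2}.
\]
The ratio is the annealed learning curve. So the annealed approximation gives the correct height of every plateau, and the correct location of every drop up to a factor depending only on $a$.

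For the parities of Section~\ref{sec:challenge}, put $M=2^p$ and $r=(1-2a)^2/2$. Then $D(\lambda)=r(M-1)/(e^{\lambda r}+M-1)$. For all $p\ge1$ and $0<\delta<1$, Corollary~\ref{cor:slope} gives
\[
n\big((1-\delta)\MER^0\big)\asymp1+\log\Big(1+\frac{2^p\delta}{1-\delta}\Big),
\]
with constants depending only on $a$. This is of order $p$ already for $\delta=2^{-p/2}$.

\subsection{A Nonparametric Prior}

Let the probability of the first of two labels be $\frac12+\sum_{j\ge1}c_jW_j\varphi_j(x)$. Here the $W_j$ are independent uniform signs, the $\varphi_j$ are orthonormal in $L^2(P_X)$, and $\sum_j|c_j|\,\|\varphi_j\|_\infty\le1/4$. The prior is homogeneous and the model is $\frac14$-noisy. By \eqref{eq:annealed} and \eqref{eq:main},
\[
\sum_j\frac{4c_j^2}{1+e^{256nc_j^2}}\le\MER^n\le\sum_j\frac{4c_j^2}{1+e^{nc_j^2/64}} .
\]
For $c_j\asymp j^{-s}$ with $s>1$, both sides have order $n^{-1+1/(2s)}$. The bounds hold equally for irregular sequences, whose learning curves follow no power law.

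\subsection{Minimax Risk of an Arbitrary Class}

Maximizing over the prior removes the marginal constraint and leaves an explicit formula. Define
\[
D^*(\lambda)=\sup_\nu\frac{\iint d\,e^{-\lambda d}\,\mathrm d\nu\,\mathrm d\nu}{\iint e^{-\lambda d}\,\mathrm d\nu\,\mathrm d\nu},
\]
where $\nu$ ranges over finitely supported probability measures on the parameter set.

\begin{theorem}\label{thm:minimax}
For any $a$-noisy model with known $P_X$ and every $n\ge0$,
\[
D^*(4n/a^2)\le\inf_{\hat h}\,\sup_w\,\E\big[\|\hat h(Z^n)-h_w\|^2\,\big|\,W=w\big]\le D^*(an/64).
\]
\end{theorem}

No convexity or compactness of the class is required.

\subsection{Limits of the Characterization}\label{sec:limits}

The lower bound in \eqref{eq:main} needs some noise. If two equally likely noiseless concepts disagree everywhere, then $\MER^1=0$ but $D(\lambda)>0$ for all $\lambda$.

Theorem~\ref{thm:lower} holds for every function of $W$, whereas Theorem~\ref{thm:upper} does not extend in this way. To see this, let $W=(b,i)$ be uniform on $\{0,1\}\times\{1,\dots,M\}$ and let $\theta=r_be_i$. Here the $e_i$ are orthonormal, $r=\sqrt{\log M}$, $r_0=r-\eta$ and $r_1=r+\eta$. By Lemma~\ref{lem:eot} and symmetry, the law of $(b,b')$ under $\Pi_1$ has the form $\alpha_b\alpha_{b'}A_{bb'}$ with $A_{bb'}=e^{r_br_{b'}}+M-1$. Both marginals are uniform, so
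\[
\frac{\Pi_1(b\ne b')}{\Pi_1(b=b')}=\frac{A_{01}}{\sqrt{A_{00}A_{11}}}\le2e^{-r\eta}.
\]
This tends to zero as $M\to\infty$. On the other hand, the laws of $G_s$ given $b=0$ and $b=1$ are within $\eta\sqrt s$ in total variation. So for any fixed $s$, the reproduction can reveal a bit about which $G_s$ says almost nothing. In particular, Theorem~\ref{thm:upper} cannot be proved by simulating $W'$ from the observations.

\section{Conclusion and Future Work}\label{sec:conclusion}

We compared learning from $n$ noisy labels with optimal encoding at a slope proportional to $n$. Under quadratic loss the two attain the same risks for every prior, so the slope of one rate-distortion function gives the sample complexity at every accuracy. This covers nonparametric and over-parameterized problems, at all sample sizes.

Three questions remain open. The best constant in Theorem~\ref{thm:upper} lies between $4$ and $8$. Without label noise, we have only the weaker converse in \eqref{eq:general}. For losses such as the zero-one loss, Theorem~\ref{thm:loss} is additive and does not determine the rate at which a small MER decays. The example in Section~\ref{sec:limits} suggests that a different functional is needed there.

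\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:poisson}}

Let $\pi$ be any prior, and let $\bar\theta$ and $C$ be the mean and covariance operator of $\theta$ under $\pi$. The \emph{gain} of an observation $U$ is $\E\|\E[\theta|U]-\bar\theta\|^2$, which is the amount by which $U$ lowers the Bayes risk. We write $\|\cdot\|_F$ for the Hilbert--Schmidt norm. All error terms below are uniform in $\pi$, because $\|\theta\|\le1$.

\paragraph{One sample.} Let $\delta(\pi)$ be the gain of $(X,Y)$. Fix $X=x$, and let $B_x:\R^k\to H$ be the cross-covariance of $\theta$ and $Y$. It equals the cross-covariance of $\theta$ and $h_W(x)$, so $\int\|B_x\|_F^2\,P_X(\mathrm dx)=\|C\|_F^2$. Put $\Delta=\E[\theta|x,Y]-\bar\theta$ and $Y_0=Y-\bar\theta(x)$. The covariance of $Y$ is at most the identity, hence
\[
\E\|\Delta\|^2\ge2\E\langle\Delta,B_xY_0\rangle-\E\|B_xY_0\|^2\ge2\|B_x\|_F^2-\|B_x\|_F^2 .
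\]
In an $a$-noisy model, the label $e_y$ has probability $\bar\theta_y(x)\ge a$, and on this label $\Delta=B_xe_y/\bar\theta_y(x)$. So $\E\|\Delta\|^2=\sum_y\|B_xe_y\|^2/\bar\theta_y(x)\le\|B_x\|_F^2/a$. Integrating over $x$ gives
\begin{equation}\label{eq:one}
\|C\|_F^2\le\delta(\pi)\quad\text{always},\qquad\delta(\pi)\le\|C\|_F^2/a\quad\text{in an $a$-noisy model}.
\end{equation}
A Poisson number of samples with mean $\tau\le1$ has gain $\tau\delta(\pi)+O(\tau^2)$.

\paragraph{A weak Gaussian observation.} For $\tau\le1$ put
\[
\Lambda_w=\exp\big(\sqrt\tau\langle\theta(w),\xi\rangle-\tau\|\theta(w)\|^2/2\big),\qquad
J=\int\Lambda_w\,\pi(\mathrm dw),\qquad A=\int(\theta(w)-\bar\theta)(\Lambda_w-1)\,\pi(\mathrm dw).
\]
By Bayes' rule, the gain of $G_\tau$ is $\E_\gamma[\|A\|^2/J]$. Since $\E_\gamma\Lambda_w\Lambda_{w'}=e^{\tau\langle\theta(w),\theta(w')\rangle}$, for independent $\theta,\theta'$ we have
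\[
\E_\gamma\|A\|^2=\E\big[\langle\theta-\bar\theta,\theta'-\bar\theta\rangle\,(e^{\tau\langle\theta,\theta'\rangle}-1)\big]=\tau\|C\|_F^2+O(\tau^2).
\]
Also $\E_\gamma(\Lambda_w-1)^4=O(\tau^2)$ and $\E_\gamma\Lambda_w^{-4}=O(1)$. By Jensen's inequality, $\E_\gamma\|A\|^4$ and $\E_\gamma(J-1)^4$ are $O(\tau^2)$, and $\E_\gamma J^{-4}=O(1)$. H\"older's inequality then gives $\E_\gamma[\|A\|^2|J-1|/J]=O(\tau^{3/2})$. So the gain of $G_\tau$ is $\tau\|C\|_F^2+O(\tau^{3/2})$.

\paragraph{Exchanging the observations.} Split the Poisson sample into $m$ conditionally independent Poisson blocks with mean $\tau=t/m$. Replace the blocks one at a time by independent copies of $G_\tau$. At each replacement, condition on the other $m-1$ observations and apply the estimates above to the resulting posterior. By \eqref{eq:one}, the replacement lowers the Bayes risk by at most $O(\tau^{3/2})$. Hence $\mmse(t)\ge\E\,\MER^N-O(m\tau^{3/2})$, and the error vanishes as $m\to\infty$.

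In an $a$-noisy model, replace the blocks by copies of $G_{\tau/a}$ instead. Each replacement raises the risk by at most $O((\tau/a)^{3/2})$, which gives the second claim. \qed

\section{Proof of Lemma~\ref{lem:fixed}}

The case $n=0$ is trivial, so let $n\ge1$. Let $C_j$ be the posterior covariance of $\theta$ given $Z^j$, and put $q_j=\E\tr C_j^2$ and $\delta_j=\MER^j-\MER^{j+1}$. By \eqref{eq:one}, $q_j\le\delta_j\le q_j/a$.

One more sample multiplies the posterior by a density with values in $[a,1/a]$. A variance is a minimum of mean squared deviations, so $aC_j\preceq C_{j+1}\preceq C_j/a$. Moreover $\E[C_{j+1}|Z^j]\preceq C_j$. Therefore
\[
a^2q_j\le q_{j+1}\le a^{-1}\E\tr(C_jC_{j+1})\le q_j/a .
\]
It follows that
\begin{equation}\label{eq:ratios}
\delta_j\le a^{n-j-2}\,\delta_{n-1}\quad(j\ge n),\qquad\delta_j\le a^{-2(n-j)-1}\,\delta_n\quad(j<n).
\end{equation}
For $N$ Poisson with mean $t$, we have $\E\,\MER^N-\MER^n=\Sigma_1-\Sigma_2$, where
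\[
\Sigma_1=\sum_{j<n}\delta_j\,\Prob(N\le j),\qquad\Sigma_2=\sum_{j\ge n}\delta_j\,\Prob(N>j).
\]

Take $t=an/8$. Markov's inequality gives $\Sigma_1\ge\frac78\delta_{n-1}$. For $i\ge n$ we have $\Prob(N\ge i)\le t^i/i!\le(ea/8)^i$. So by \eqref{eq:ratios},
\[
\Sigma_2\le\delta_{n-1}\,a^{n-1}\sum_{j\ge n}(e/8)^{j+1}\le\delta_{n-1}/5 .
\]
Thus $\MER^n\le\E\,\MER^N\le\mmse(an/8)$, by Lemma~\ref{lem:poisson}.

Now take $t=4n/a$. Since $a\le1/2$,
\[
\Prob(N\le j)\le a^{-2j}\,\E a^{2N}=a^{-2j}e^{-t(1-a^2)}\le a^{-2j}e^{-3n/a}.
\]
Also $(a^{-1}e^{-1/a})^3\le(2e^{-2})^3<1/50$. By \eqref{eq:ratios}, $\Sigma_1\le\delta_n\,n\,a^{-3n}e^{-3n/a}\le\delta_n/50$. In the same way $\Prob(N\le n)\le1/50$, so $\Sigma_2\ge49\delta_n/50$. Thus $\MER^n\ge\E\,\MER^N\ge\mmse(4n/a^2)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Write $\theta=\theta(w)$ and $\theta'=\theta(w')$. By Lemma~\ref{lem:eot}, the density of $(W,W',T)$ with respect to $P_W\otimes P_W\otimes\gamma$ is
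\[
\exp\Big(u(w)+u(w')-\tfrac\lambda2\|\theta-\theta'\|^2+\sqrt\lambda\langle\theta+\theta',t\rangle-\tfrac\lambda2\|\theta+\theta'\|^2\Big).
\]
By the parallelogram law this equals $F(w,t)F(w',t)$, where
\begin{equation}\label{eq:F}
F(w,t)=\exp\big(u(w)+\sqrt\lambda\langle\theta(w),t\rangle-\lambda\|\theta(w)\|^2\big).
\end{equation}
So $W$ and $W'$ are i.i.d.\ given $T$. This proves the equality in the theorem, and it shows that $\E[g(W)|T]=\E[g(W)|T,W']$. The variable $T-\sqrt\lambda\,\theta(W')=\sqrt\lambda\,\theta(W)+\xi$ is a function of $(T,W')$, and its joint law with $W$ is that of $G_\lambda$. This proves the inequality. \qed

\section{Proof of Lemma~\ref{lem:convex}}

\paragraph{First inequality.} Let $L=\sum_{j\ge0}L_j$ be the Hermite expansion in $L^2(\gamma)$, with $L_j$ of degree $j$. By Mehler's formula, the function $f(z)=\E L((z+\xi_2)/\sqrt2)$ equals $\sum_j2^{-j/2}L_j(z)$. Also $\E[\nabla L(\xi)|\xi_1]=\sqrt2\,\nabla f(\xi_1)$. Since $j2^{1-j}\le1$ for every integer $j\ge1$,
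\[
\E\big\|\E[\nabla L(\xi)|\xi_1]\big\|^2=\sum_{j\ge1}j\,2^{1-j}\,\E L_j(\xi)^2\le\sum_{j\ge1}\E L_j(\xi)^2=\Var L(\xi).
\]

\paragraph{Second inequality.} Put $\psi(\beta)=\beta^{-1}\log\E e^{\beta L(\xi)}$. \citet{chen} showed that $\psi$ is convex, and we include a proof for $\beta>0$. Let $B$ be a standard Brownian motion in $\R^p$. For measurable $f$ bounded below, the variational formula of \citet{boue} (see \citealp{lehec}) states that
\[
\log\E e^{f(B_1)}=\sup_v\,\E\Big[f\Big(B_1+\int_0^1v_s\,\mathrm ds\Big)-\frac12\int_0^1\|v_s\|^2\,\mathrm ds\Big],
\]
where $v$ ranges over square-integrable progressively measurable processes. Take $f=\beta L$ and replace $v$ by $\beta v$. This gives
\[
\psi(\beta)=\sup_v\,\E\Big[L\Big(B_1+\beta\int_0^1v_s\,\mathrm ds\Big)-\frac\beta2\int_0^1\|v_s\|^2\,\mathrm ds\Big].
\]
Since $L$ is convex, this is a supremum of convex functions of $\beta$, and so it is convex.

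As $L$ is Lipschitz, $L(\xi)$ has all exponential moments. Hence $\psi$ extends smoothly to $\beta=0$, with $\psi'(0)=\frac12\Var L(\xi)$. Also $\psi'(1)=\E_QL-\log\E e^{L(\xi)}=\KL(Q\|\gamma)$. Convexity gives $\psi'(0)\le\psi'(1)$.

\paragraph{Third inequality.} The Gaussian logarithmic Sobolev inequality says that $\KL(Q\|\gamma)\le\frac12\E_Q\|\nabla\log(\mathrm dQ/\mathrm d\gamma)\|^2$. Here the gradient is $\nabla L$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

At $\lambda=0$ the two sides are equal, so let $\lambda>0$.

\paragraph{Finitely many values.} Suppose $\theta$ takes the values $v_1,\dots,v_M$ with positive probabilities $\pi_i$. We work in their linear span, a Euclidean space. Replacing $\theta$ by $\sqrt\lambda\,\theta$ reduces the claim to $\lambda=1$. By Lemma~\ref{lem:eot}, the joint law of $(\theta(W),\theta(W'))$ under $\Pi_1$ is
\[
\Pi_{ij}=\nu_i\nu_j\,e^{-\|v_i-v_j\|^2/2},\qquad\text{where }\nu_i=\E\big[e^{u(W)}\mathbf 1\{\theta=v_i\}\big]\in(0,\infty).
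\]
With $T$ as in \eqref{eq:T}, formula \eqref{eq:F} shows that $\E[\theta|T=t]$ is
\[
\mu(t)=\frac{\sum_j\nu_j\,v_j\,e^{\langle v_j,t\rangle-\|v_j\|^2}}{\sum_j\nu_j\,e^{\langle v_j,t\rangle-\|v_j\|^2}} .
\]
By Theorem~\ref{thm:lower}, $D(1)=\E\|\mu(T)-\theta\|^2$. For each $i$ define
\[
L^{(i)}(z)=\log\sum_j\nu_j\exp\big(\langle v_j-v_i,z\rangle-\|v_j-v_i\|^2\big).
\]
This function is smooth, convex, Lipschitz, and at least $\log\nu_i$. It has two further properties.

First, the exponent in the $j$th term equals $\langle v_j,2v_i+z\rangle-\|v_j\|^2$ plus a quantity that does not depend on $j$. Therefore
\begin{equation}\label{eq:grad}
\nabla L^{(i)}(z)=\mu(2v_i+z)-v_i .
\end{equation}

Second, $e^{L^{(i)}}\gamma=\sum_j\nu_je^{-\|v_j-v_i\|^2/2}\,\mathcal N(v_j-v_i,I)$. Its normalization is
\[
Q_i=\sum_j\frac{\Pi_{ij}}{\pi_i}\,\mathcal N(v_j-v_i,I),
\]
which is the conditional law of $T-2v_i$ given $\theta=v_i$. Together with \eqref{eq:grad}, this gives
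\begin{equation}\label{eq:fisher}
\sum_i\pi_i\,\E_{Q_i}\|\nabla L^{(i)}\|^2=\E\|\mu(T)-\theta\|^2=D(1).
\end{equation}

Now observe $G_8=\sqrt8\,\theta+\xi_1$, and use the estimator
\[
\hat\theta=\E_{\xi_2}\,\mu\big((G_8+\xi_2)/\sqrt2\big),
\]
where $\xi_2$ is an independent standard Gaussian vector. When $\theta=v_i$, the argument of $\mu$ is $2v_i+\xi$ with $\xi=(\xi_1+\xi_2)/\sqrt2$. By \eqref{eq:grad}, the error is then $\hat\theta-v_i=\E[\nabla L^{(i)}(\xi)|\xi_1]$. Lemma~\ref{lem:convex} and \eqref{eq:fisher} yield
\[
\mmse(8)\le\E\|\hat\theta-\theta\|^2\le\sum_i\pi_i\,\E_{Q_i}\|\nabla L^{(i)}\|^2=D(1).
\]

\paragraph{General priors.} Choose finitely valued functions $\theta_m$ of $W$ with $\E\|\theta_m-\theta\|^2\to0$. A subscript $m$ marks the quantities defined from $\theta_m$. Under any coupling, the $L^2$ norms of $\theta(W)-\theta(W')$ and $\theta_m(W)-\theta_m(W')$ differ by at most $2\|\theta_m-\theta\|_{L^2}$, and they are bounded uniformly. Hence $\Phi_m\to\Phi$ pointwise.

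We claim that $\mmse_m(s_m)\to\mmse(s)$ whenever $s_m\to s$. The laws of $(W,\sqrt{s_m}\,\theta_m+\xi)$ and $(W,G_s)$ differ in total variation by at most $\frac12\E\|\sqrt{s_m}\,\theta_m-\sqrt s\,\theta\|$, which tends to zero. So the Bayes risks for any fixed bounded target $g(W)$ converge. For any observation, the square root of the Bayes risk is $1$-Lipschitz in the target with respect to the $L^2$ norm. Approximating $\theta$ by bounded targets proves the claim. The same argument with $\theta$ in place of $\theta_m$ shows that $\mmse$ is continuous.

For $\lambda'>\lambda$, inequality \eqref{eq:super} and the finite case give
\[
D(\lambda)\ge\lim_m\frac{\Phi_m(\lambda')-\Phi_m(\lambda)}{\lambda'-\lambda}\ge\limsup_mD_m(\lambda')\ge\lim_m\mmse_m(8\lambda')=\mmse(8\lambda').
\]
Letting $\lambda'$ decrease to $\lambda$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:slope}}

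Lemma~\ref{lem:fixed} and \eqref{eq:sandwich} give
\[
D(4n/a^2)\le\mmse(4n/a^2)\le\MER^n\le\mmse(an/8)\le D(an/64),
\]
which is \eqref{eq:main}.

For \eqref{eq:general}, let $\widetilde W$ be a sample from the posterior given $Z^n$. The pair $(W,\widetilde W)$ is feasible in \eqref{eq:Phi}. It has distortion $\MER^n$ and mutual information at most $I(W;Z^n)$. Hence $\lambda D(\lambda)\le\Phi(\lambda)\le I(W;Z^n)+\lambda\,\MER^n$.

Next let $N$ be Poisson with mean $n/2$. The Chernoff bound gives $\Prob(N>n)\le e^{-n(\log2-1/2)}\le e^{-n/6}$. Since MER is nonincreasing and at most $1$, Lemma~\ref{lem:poisson} and Theorem~\ref{thm:upper} give
\[
\MER^n\le\E\,\MER^N+\Prob(N>n)\le\mmse(n/2)+e^{-n/6}\le D(n/16)+e^{-n/6}.
\]

For the corollary, note that $R$ is finite, convex and nonincreasing on $(0,\infty)$, and recall that $-\lambda$ is a subgradient of $R$ at $D(\lambda)$. By monotonicity of subgradients, $D(\lambda)\le\varepsilon$ implies $\lambda\ge|R'(\varepsilon)|$, and $D(\lambda)>\varepsilon$ implies $\lambda\le|R'(\varepsilon)|$. If $\MER^n\le\varepsilon$, then \eqref{eq:main} gives $4n/a^2\ge|R'(\varepsilon)|$. If $an/64>|R'(\varepsilon)|$, then it gives $\MER^n\le\varepsilon$. \qed

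\section{Proof of Theorem~\ref{thm:loss}}

Put $\omega=D(an/64)-D(8n/a^2)$. By \eqref{eq:sandwich}, the function $\mmse$ varies by at most $\omega$ on the interval $[an/8,\,8n/a^2]$. Let $(W,W')\sim\Pi_n$, and let $G$ and $\widetilde G$ be copies of $G_n$. Take $W'$, $Z^n$, $G$ and $\widetilde G$ to be independent given $W$. For a random element $U$ of $H$, write $\|U\|_{L^2}^2=\E\|U\|^2$.

On $L^2(P_W;H)$ define
\[
(Sg)(W)=\E[g(W')|W],\qquad(Kg)(W)=\E\big[\E[g(W)|G]\,\big|\,W\big].
\]
Both are self-adjoint contractions, and $K\succeq0$. The two outer terms in Theorem~\ref{thm:lower} are $\langle g,(I-S)g\rangle$ and $\langle g,(I-K)g\rangle$. Hence $0\preceq K\preceq S\preceq I$. Put $g=K\theta$. We pass from $\E[\theta|Z^n]$ to $\E[\theta|W']=(S\theta)(W')$ in four steps.

\begin{enumerate}
\item Apply Lemma~\ref{lem:fixed} to the posterior given $G$. It shows that the Bayes risk given $(Z^n,G)$ is at least $\mmse(n+4n/a^2)$. The risk given $Z^n$ alone, or given $G$ alone, is at most $\mmse(an/8)$. By Pythagoras' theorem, both $\E[\theta|Z^n]$ and $\E[\theta|G]$ lie within $\sqrt\omega$ of $\E[\theta|Z^n,G]$. So $\|\E[\theta|Z^n]-\E[\theta|G]\|_{L^2}\le2\sqrt\omega$.

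\item Since $\mmse(n)-\mmse(2n)\le\omega$, the same reasoning gives $\|\E[\theta|G]-\E[\theta|\widetilde G]\|_{L^2}\le2\sqrt\omega$. Given $W$, these two vectors are i.i.d.\ with mean $g(W)$. Therefore
\[
\langle\theta,(K-K^2)\theta\rangle=\|\E[\theta|G]-g(W)\|_{L^2}^2\le2\omega .
\]

\item Using $I-S\preceq I-K$ and $0\preceq K\preceq I$,
\[
\|g(W)-g(W')\|_{L^2}^2=2\langle g,(I-S)g\rangle\le2\langle\theta,K^2(I-K)\theta\rangle\le2\langle\theta,(K-K^2)\theta\rangle\le4\omega .
\]

\item Using $0\preceq S-K\preceq I$ and Theorem~\ref{thm:upper},
\[
\|g(W')-(S\theta)(W')\|_{L^2}^2\le\langle\theta,(S-K)\theta\rangle=\mmse(n)-D(n)\le\mmse(n)-\mmse(8n)\le\omega .
\]
\end{enumerate}
Adding the four distances gives $\|\E[\theta|Z^n]-\E[\theta|W']\|_{L^2}\le(5+\sqrt2)\sqrt\omega$.

For a probability vector $q$ on the labels, let $\phi(q)=\inf_{\hat y}\sum_yq_y\,\ell(e_y,\hat y)$. Since $\ell$ takes values in $[0,1]$, we have $|\phi(q)-\phi(q')|\le\frac12\|q-q'\|_1\le\frac{\sqrt k}2\|q-q'\|$. For $U=Z^n$ and for $U=W'$, the Bayes risk is $R_\ell(Y|U,X)=\E\,\phi(\E[\theta|U](X))$. Therefore
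\[
|\MER_\ell^n-D_\ell(n)|\le\tfrac12(5+\sqrt2)\sqrt{k\omega}\le4\sqrt{k\omega}.
\]

Finally, the two arguments of $D$ in $\omega$ have ratio $512/a^3$. Since $D$ is nonincreasing and $0\le D\le1$, the sum of $\omega$ over $n=2^j$ telescopes to at most $\lceil\log_2(512/a^3)\rceil$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

By Lemma~\ref{lem:eot}, the optimal coupling of a finitely supported prior is proportional to $e^{-\lambda d}\,\nu\otimes\nu$ for some finitely supported $\nu$. Conversely, every probability measure of this form is the optimal coupling of its own marginal. So $D^*(\lambda)$ is the supremum of $D(\lambda)$ over finitely supported priors.

It remains to identify the minimax risk with the supremum of $\MER^n$ over the same priors. Projecting onto the probability simplex does not increase the loss, so we may restrict to estimators whose predictions lie in it. Let $\kappa$ be the product of $P_X$ and counting measure on the labels. These estimators form a convex, weakly compact subset of $L^2(\kappa^n\otimes P_X;\R^k)$. Each law of $Z^n$ has a bounded density with respect to $\kappa^n$. So the average risk is convex and norm-continuous in the estimator, and hence weakly lower semicontinuous. It is also affine in the prior. Under these conditions the minimax theorem of \citet{fan} allows the infimum and the supremum to be exchanged. Taking the supremum over finitely supported priors in \eqref{eq:main} completes the proof. \qed

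\end{document}
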